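# The Number of Bits Needed for Split Equality Problems: A Lower Bound in Banach Spaces and a Matching Method in High-Dimensional Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Two agents hold closed convex sets $C$ and $D$ for which the split equality problem $Sx=Ky$, $x\in C$, $y\in D$, has a solution in the unit ball. We study how many bits they must exchange to reach $\|Sx-Ky\|\le\varepsilon$, when interaction, randomization and local computation are unrestricted. If $S=K=I$ on any normed space of large dimension $d$, and $\varepsilon$ is below an absolute constant, then at least $c\,d\min\{\varepsilon^{-1},d^{1/5}\}$ bits are needed. A corresponding bound holds for all bounded operators between Banach spaces. For compact couplings in Hilbert spaces we give a randomized method whose cost is a truncated sum of singular values divided by $\varepsilon$. Hence the cost in Euclidean space has exact order $d/\varepsilon$ when $\varepsilon$ is small and $d\ge\varepsilon^{-5}$. As an application, two-party minimization of a sum of smooth convex quadratics to accuracy $d^{-2/5}$ needs $c\,d^{6/5}$ bits.

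2020 *Mathematics Subject Classification.* 47J25, 90C25, 68Q11, 46B07, 60G42.

*Key words and phrases.* Split equality problem; communication complexity; Bernstein numbers; matrix martingale; distributed convex minimization.

## 1. INTRODUCTION

Splitting methods solve a coupled problem while treating its parts separately. The split feasibility problem of Censor and Elfving [8] is a standard example. Its symmetric form, due to Moudafi [16], is the *split equality problem*:

$$\text{find } x\in C,\ y\in D\ \text{ such that }\ Sx=Ky. \tag{1.1}$$

Here $E_1,E_2,E$ are real Banach spaces, $C\subset E_1$ and $D\subset E_2$ are nonempty, closed and convex, and $S:E_1\to E$ and $K:E_2\to E$ are bounded linear operators.

Zegeye, Sangago, Zegeye, Woldeamanuel and Kaelo [22] proposed an inertial Bregman method for (1.1), with $C$ and $D$ described by generalized mixed equilibrium problems and fixed points of multi-valued mappings. One half of their method sees only the first problem, and the other half sees only the second. In each iteration the halves exchange vectors of $E$ and a few scalars. Their aim is an efficient method in spaces beyond the 2-uniformly convex and uniformly smooth ones, but their theorem gives no estimate of cost. We study the cost of this exchange over all possible methods.

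We first fix the notions that are needed. Give $E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Call $(C,D)$ *admissible* if (1.1) has a solution of norm at most $1$. The first agent knows $C$, the second knows $D$, and both know the spaces, $S$, $K$ and $\varepsilon$.

**Definition 1.1.** A *deterministic protocol* is a finite binary tree. Each inner node belongs to one agent, who chooses the next bit as a function of its own input. At a leaf the first agent outputs $x\in C$ and the second outputs $y\in D$, each as a function of the leaf and its own input. A *randomized protocol* is a probability distribution over deterministic ones, and its *cost* is their largest depth. We write $\operatorname{cc}(\varepsilon)$ for the least cost of a randomized protocol that achieves $\|Sx-Ky\|\le\varepsilon$ with probability at least $2/3$ on every admissible pair.

Local computation is free. A lower bound for $\operatorname{cc}(\varepsilon)$ therefore covers every choice of Bregman function, inertial rule, resolvent and encoding.

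The coupling is measured by the operator

$$L:Z\to E,\qquad L(x,y)=Sx,\qquad\text{where } Z=\{(x,y):Sx=Ky\},$$

and by its *Bernstein numbers*

$$\tau_d=\sup_{Z_0\subset Z,\ \dim Z_0=d}\ \ \inf_{0\ne z\in Z_0}\frac{\|Lz\|}{\|z\|}.$$

We set $\tau_d=0$ if $d>\dim Z$. For a compact operator between Hilbert spaces these are the singular values. If $S=K=I$, then $\tau_d=1/\sqrt2$ for $d\le\dim E$.

The closest classical result concerns convex minimization.

**Theorem 1.1** (Tsitsiklis and Luo [20]). *Let two agents hold normalized Lipschitz convex functions on the $d$-dimensional cube. For small $\delta$, the number of bits needed by a deterministic protocol to minimize their sum within $\delta$ is at least of order $d\log(1/\delta)$, and at most of order $d^2\log(1/\delta)\log(d/\delta)$.*

Korhonen and Alistarh [13] proved randomized lower bounds for quadratics, which are again linear in $d$ up to logarithms. Braverman, Kol, Moran and Saxena [6] showed that deciding whether the convex hulls of two subsets of a known $N$-point set meet costs about $d\log N$ bits. The quadratic lower bounds of Vempala, Wang and Woodruff [21] for linear systems concern exact solutions, and those of Dagan, Kur and Shamir [10] concern one-pass algorithms.

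Lower bounds that grow as a power of the inverse accuracy are known when the data are reached through an oracle (Nemirovsky [18], Braverman et al. [5]). They are also known for distributed methods whose iterates are generated in a restricted way (Arjevani and Shamir [3]). These arguments do not cover an agent that examines its whole set and then sends an arbitrary function of it. This leaves the following question.

**Question 1.** *Can (1.1) be solved with about as many bits as it takes to transmit one vector to accuracy $\varepsilon$? Or must every method, in every geometry, pay for about $1/\varepsilon$ vectors?*

We show that the second alternative holds in high dimension. There are absolute constants $c,\varepsilon_0,d_0$ such that, in all Banach spaces,

$$\operatorname{cc}(\varepsilon)\ge c\,d\min\Big\{\frac{\tau_d}{\varepsilon},\,d^{1/5}\Big\}\qquad\text{whenever } d\ge d_0,\ \ 0<\varepsilon\le\varepsilon_0\tau_d \tag{1.2}$$

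(Theorem 3.2). If the three spaces are Hilbert spaces and $L$ is compact, then

$$\operatorname{cc}(\varepsilon)\le\frac{900}{\varepsilon}\sum_{\tau_i>\varepsilon/4}\tau_i \tag{1.3}$$

(Theorem 3.1). For $S=K=I$ on Euclidean $\mathbb R^d$, both bounds have order $d/\varepsilon$ when $\varepsilon$ is small and $d\ge\varepsilon^{-5}$.

We know of no earlier lower bound for two-party convex feasibility or minimization that allows unrestricted interaction and exceeds $d$ by a power of $d$ at inverse-polynomial accuracy. We also note that assumption (A2) of [22] forces $E_1$ and $E_2$ to be isomorphic to Hilbert spaces, by a theorem of Borchard and Wachsmuth [4]. The bound (1.2) needs no geometric assumption.

For the lower bound, the agents receive random orthogonal matrices, and we follow their conditional means $X$ and $Y$ given the messages. The use of such means as a martingale, and the revealing of directions of large variance, come from Girish, Sinha, Tal and Wu [11]. The new step is the analysis of the potential $\operatorname{tr}(I-\rho YX)^{-1}$. It stays almost constant in expectation during any short protocol, while a short successful protocol would have to increase it. It is motivated by the fact that a nilpotent contraction of small order has no almost fixed vector (see [12]).

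## 2. PRELIMINARIES

The Euclidean norm is $|\cdot|$. For real $n\times n$ matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. A *contraction* is a matrix with $\|M\|\le1$.

The orthogonal group $O(n)$ carries its Haar probability measure. The *mean* of a Borel set $\mathcal A\subset O(n)$ of positive measure is $\mathbb E[U\mid U\in\mathcal A]$. It is a contraction.

**Lemma 2.1** (Milman [15]). *There is an absolute constant $K_0$ such that every $d$-dimensional normed space has a quotient of a subspace, of dimension at least $d/2$, whose Banach–Mazur distance to a Euclidean space is at most $K_0$.*

The next lemma is a standard consequence of the comparison between Haar and Gaussian matrices (see [14]).

**Lemma 2.2.** *If $\mathcal A\subset O(n)$ has measure $\alpha>0$ and mean $X$, then $\|X\|_2^2\le\frac6n\ln\frac1\alpha$.*

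*Proof.* Let $G$ have independent standard normal entries. Write $G=UH$ with $H=(G^TG)^{1/2}$. Then $U$ is Haar distributed and independent of $H$, and $\mathbb EH=\kappa I$ for some $\kappa>0$.

We have $\mathbb E\operatorname{tr}H^2=n^2$ and $\mathbb E\operatorname{tr}H^4=n^2(2n+1)$. Hölder's inequality gives $n^6\le(n\kappa)^2n^2(2n+1)$, so $\kappa^2\ge n/3$. Since $\mathbb E[G\mid U]=\kappa U$, two uses of Jensen's inequality give

$$\alpha e^{\langle M,X\rangle}\le\mathbb Ee^{\langle M,U\rangle}\le\mathbb Ee^{\langle M,G\rangle/\kappa}=e^{\|M\|_2^2/(2\kappa^2)}.$$

Take $M=\kappa^2X$. □

**Lemma 2.3.** *If $W$ is Haar distributed and $|e|=1$, then $\mathbb E\langle e,W^je\rangle^2\le|j|/n$ for every integer $j\ne0$.*

*Proof.* We may assume $1\le j<n$. Let $F_j=\operatorname{span}\{e,\dots,W^{j-1}e\}$ and $F_0=\{0\}$. Let $q_j$ be the component of $W^je$ orthogonal to $F_j$.

Reveal $We,\dots,W^{j-1}e$ one after another. This determines $F_j$, $q_{j-1}$ and the restriction of $W$ to $F_{j-1}$. By Haar invariance, $Wq_{j-1}$ is then uniform on the sphere of radius $|q_{j-1}|$ in $(WF_{j-1})^\perp$, a space of dimension at least $n-j+1$.

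Now $F_j=WF_{j-1}+\mathbb Re$, and $q_j$ is the component of $Wq_{j-1}$ orthogonal to $F_j$. Hence

$$\mathbb E|q_j|^2\ge\frac{n-j}{n-j+1}\,\mathbb E|q_{j-1}|^2,$$

so $\mathbb E|q_j|^2\ge1-j/n$. Finally, $\langle e,W^je\rangle^2\le1-|q_j|^2$. □

Put $\eta=300/n$. Following [11], call a set $\mathcal A$ with mean $X$ *clean* if

$$\mathbb E\big[\langle M,U-X\rangle^2\mid U\in\mathcal A\big]\le\eta\|M\|_2^2\quad\text{for all }M.$$

The whole group is clean and has mean zero, because the entries of $U$ are centered and uncorrelated, with variance $1/n$. Applying the definition to each entry of $M(U-X)M'$ shows that a clean set satisfies

$$\mathbb E\big[\|M(U-X)M'\|_2^2\mid U\in\mathcal A\big]\le\eta\|M\|_2^2\|M'\|_2^2. \tag{2.1}$$

**Lemma 2.4.** *Suppose that $\mathcal A$ has mean $X$ and is not clean. Then it has a finite Borel partition, with conditional probabilities $p_j$ and means $X_j$, such that*

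$$\sum_j\sqrt{p_j}\le4,\qquad\sum_jp_j\|X_j-X\|_2^2\ge\frac{3\eta}4 .$$

*Proof.* Choose $M$ with $\|M\|_2=1$ such that $\xi=\langle M,U-X\rangle$ has variance $v>\eta$ on $\mathcal A$. Partition $\mathcal A$ by the integer $J$ nearest to $\xi/\sqrt v$. As $\xi$ is bounded, $J$ takes finitely many values.

On each cell the variance of $\xi$ is at most $v/4$. So $\mathbb E[\xi\mid J]$ has variance at least $3v/4$, which gives the second inequality. Since $\mathbb EJ^2\le9/4$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_j\sqrt{p_j}\Big)^2\le\frac{13}4\sum_{j\in\mathbb Z}\frac1{1+j^2}<16.\qquad□$$

For an integer $m\ge2$, put $\rho=1-1/m$. For contractions $X,Y$ define

$$\Phi(X,Y)=\operatorname{tr}\big[(I-\rho YX)^{-1}-I\big]=\sum_{j\ge1}\rho^j\operatorname{tr}\big[(YX)^j\big].$$

Then $\Phi(X,Y)=\Phi(Y,X)$ and $\Phi(0,0)=0$.

**Lemma 2.5.** *For contractions $X,Y$, the number*

$$2\Phi(X,Y)+1+4\big(\|X\|_2^2+\|Y\|_2^2\big)$$

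*is nonnegative. It is at least $m/100$ if $|YXu-u|\le9/m$ for some unit vector $u$.*

*Proof.* Put $T=YX$, $R=(I-\rho T)^{-1}$ and $P=R+R^T-I$. Then $2\Phi=\operatorname{tr}(P-I)$, and

$$P=R^T(I-\rho^2T^TT)R\ \succeq\ \tfrac1m R^TR\ \succeq\ 0. \tag{2.2}$$

Obtain $T_0$ from $T$ by replacing the singular values larger than $1/2$ by zero. There are $r\le2\|T\|_1$ of them. Define $R_0$ and $P_0$ from $T_0$ as above. Since $\|R_0\|\le2$ and $R_0-I=\rho T_0R_0$, we have $\|P_0-I\|_1\le4\|T\|_1$. Since $R-R_0=\rho R(T-T_0)R_0$, the symmetric matrix $P-P_0$ has rank at most $2r$.

Let $F$ be spanned by the range of $P-P_0$ and a top eigenvector of $P$. Then $\dim F\le2r+1$, and $P=P_0$ on $F^\perp$. Taking the trace over $F$ and $F^\perp$ separately gives

$$2\Phi\ge\|P\|-(2r+1)-4\|T\|_1\ge\|P\|-1-8\|T\|_1 .$$

Also $2\|T\|_1\le\|X\|_2^2+\|Y\|_2^2$. So the number in the statement is at least $\|P\|$.

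If $|Tu-u|\le9/m$, then $|(I-\rho T)u|\le10/m$. Thus $\|R\|\ge m/10$, and (2.2) gives $\|P\|\ge m/100$. □

**Lemma 2.6.** *Let $X,Y$ be fixed contractions. Let $\Delta$ be a random matrix of mean zero such that $X+\Delta$ is always a contraction. Then*

$$\mathbb E\,\Phi(X+\Delta,Y)-\Phi(X,Y)\le\mathbb E\big[4m^2\|Y\Delta Y\|_2\|\Delta\|_2+2m^3\|Y\Delta Y\|_2^2\big].$$

*Proof.* Let $R=(I-\rho YX)^{-1}$ and $R'=(I-\rho Y(X+\Delta))^{-1}$. Both have norm at most $m$. The resolvent identity, used twice, gives

$$R'=R+\rho RY\Delta R+\rho^2RY\Delta RY\Delta R'.$$

The middle term has mean zero. Write $R=I+YB$ and $R'R=I+YB'$, where

$$B=\rho XR,\qquad B'=B+\rho(X+\Delta)R'R.$$

Then $\|B\|\le m$ and $\|B'\|\le2m^2$. With $H=Y\Delta Y$,

$$\operatorname{tr}(R'RY\Delta RY\Delta)=\operatorname{tr}(H\Delta)+\operatorname{tr}(HBY\Delta)+\operatorname{tr}(YB'H\Delta)+\operatorname{tr}(B'HBH).$$

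The absolute value of this sum is at most $(1+m+2m^2)\|H\|_2\|\Delta\|_2+2m^3\|H\|_2^2$. □

## 3. MAIN RESULT

We first give the method and then prove the lower bound. The following assumptions are used only for the method.

**Assumptions**

- (A1) $E_1$, $E_2$ and $E$ are real Hilbert spaces.
- (A2) $L$ is compact, with positive singular values $\tau_i$ and orthonormal left singular vectors $e_i$.
- (A3) $(C,D)$ is admissible.

The image under $L$ of the unit ball of $Z$ is the compact ellipsoid

$$\mathcal E=\Big\{\sum_i t_ie_i:\ \sum_it_i^2/\tau_i^2\le1\Big\}.$$

Let $d$ be the number of indices with $\tau_i>\varepsilon/4$, and suppose for now that $d\ge1$. Define $\pi:E\to\mathbb R^d$ by $\pi(v)_i=\langle v,e_i\rangle/\sqrt{\tau_i}$, and put

$$A=\{\pi(Sx):x\in C,\ \|x\|\le1,\ Sx\in\mathcal E\},\qquad B=\{\pi(Ky):y\in D,\ \|y\|\le1,\ Ky\in\mathcal E\}.$$

These sets are compact and convex, and each is known to one agent. By (A3) they share a point $\zeta$ with $\sum_i\zeta_i^2/\tau_i\le1$.

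To *round* a real number $t$ means to choose a random integer in $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ with mean $t$. Its variance is at most $1/4$. An integer $J$ is sent in signed unary form, using $|J|+2\le J^2+2$ bits.

The method combines Spingarn's splitting [19], random coordinate updates [9], nonuniform sampling [2] and unbiased rounding [1].

**Algorithm 3.1**

**Initialization:** Put $\nu=\sum_{i\le d}\tau_i$, $N=\lceil17\nu/\varepsilon\rceil$, $p_i=\tau_i/\nu$ and $\delta_i=\sqrt{\tau_i/N}$. Both agents set $w^0=u^0=0\in\mathbb R^d$. For $k=0,\dots,N-1$ they perform Steps 1–4.

**Step 1:** Using Euclidean projections, the first agent computes $a^k=P_A(w^k+u^k)$ and the second computes $b^k=P_B(w^k-u^k)$.

**Step 2:** They draw a common index $i$ with probability $p_i$.

**Step 3:** The first agent rounds $(a^k_i-w_i^k)/\delta_i$ to $J$. The second rounds $(b^k_i-w^k_i)/\delta_i$ to $J'$. They exchange $J$ and $J'$.

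**Step 4:** Both leave the other coordinates unchanged and set

$$w_i^{k+1}=w_i^k+\tfrac12\delta_i(J+J'),\qquad u_i^{k+1}=u_i^k-\tfrac12\delta_i(J-J').$$

**Output:** Let $\bar a=N^{-1}\sum_ka^k\in A$ and $\bar b=N^{-1}\sum_kb^k\in B$. The agents output points $x\in C$ and $y\in D$ that represent $\bar a$ and $\bar b$ as in the definitions of $A$ and $B$.

**Lemma 3.1.** *Under (A1)–(A3), Algorithm 3.1 sends at most $7N$ bits in expectation, and*

$$\mathbb E\sum_{i\le d}\tau_i(\bar a_i-\bar b_i)^2\le\frac{12\nu^2}{N^2}.$$

*Proof.* Write $|v|_*^2=\sum_iv_i^2/p_i$ and $\Lambda_k=|w^k-\zeta|_*^2+|u^k|_*^2$. Then $\Lambda_0\le\nu$.

Fix $k$, condition on the past, and put $g=a^k-w^k$ and $h=b^k-w^k$. The projection inequalities are

$$\langle u^k-g,\ w^k+g-\zeta\rangle\ge0,\qquad\langle-u^k-h,\ w^k+h-\zeta\rangle\ge0.$$

Adding them gives

$$\langle g+h,w^k-\zeta\rangle-\langle g-h,u^k\rangle\le-|g|^2-|h|^2. \tag{3.1}$$

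Let $Q_k$ be the conditional expectation of $\delta_i^2(J^2+J'^2)/p_i$. The bound on the rounding variance gives $Q_k\le|g|^2+|h|^2+\nu/(2N)$. The conditional expectation of $\Lambda_{k+1}-\Lambda_k$ is the left side of (3.1) plus $Q_k/2$. It is therefore at most $-Q_k/2+\nu/(2N)$. Summing over $k$,

$$\mathbb E\Lambda_N+\tfrac12\sum_k\mathbb EQ_k\le\tfrac32\nu. \tag{3.2}$$

Since $\delta_i^2/p_i=\nu/N$, the expected total of $J^2+J'^2$ is at most $3N$. Hence at most $3N+4N$ bits are sent in expectation.

The increment $-2(u^{k+1}-u^k)$ has conditional mean $(p_i(a_i^k-b_i^k))_i$. Its conditional second moment in $|\cdot|_*$ is at most $2Q_k$. Thus

$$N\big(p_i(\bar a_i-\bar b_i)\big)_i=-2u^N-M,$$

where $M$ is a sum of martingale differences with $\mathbb E|M|_*^2\le2\sum_k\mathbb EQ_k$. By (3.2),

$$N^2\,\mathbb E\sum_ip_i(\bar a_i-\bar b_i)^2\le8\,\mathbb E\Lambda_N+4\sum_k\mathbb EQ_k\le12\nu .\qquad□$$

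**Theorem 3.1.** *Under (A1) and (A2), the bound (1.3) holds for every $\varepsilon>0$.*

*Proof.* The component of a point of $\mathcal E$ orthogonal to $e_1,\dots,e_d$ has norm at most $\varepsilon/4$. If $d=0$, any outputs with $Sx,Ky\in\mathcal E$ therefore succeed without communication. If $d\ge1$, the outputs of Algorithm 3.1 satisfy

$$\|Sx-Ky\|\le\Big(\sum_{i\le d}\tau_i(\bar a_i-\bar b_i)^2\Big)^{1/2}+\frac\varepsilon2 .$$

By Lemma 3.1 and Markov's inequality, this exceeds $\varepsilon$ with probability at most $48/289<1/6$. Abort the algorithm if it needs more than $42N$ bits, which happens with probability at most $1/6$. Since $\nu>\varepsilon/4$, we have $42N\le882\,\nu/\varepsilon$. □

We turn to the lower bound. Consider a deterministic protocol whose inputs are independent Haar matrices $U,V\in O(n)$ and whose messages are Borel functions. The inputs that reach a node form a rectangle $\mathcal A\times\mathcal B$. Conditionally on a rectangle, $U$ and $V$ remain independent.

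Call a leaf *certified* if there is one unit vector $u$ such that $|VUu-u|\le9/m$ for every $(U,V)$ that reaches it.

**Lemma 3.2.** *Let $m\ge800$ and $n\ge m^5$. If such a protocol has depth at most $\ell$, where $\ell\ge1$, and reaches a certified leaf with probability at least $1/2$, then $\ell\ge10^{-8}nm$.*

*Proof.* By padding, assume that every run has exactly $\ell$ bits. Cells of measure zero are discarded throughout.

*Step 1: refining the protocol.* We construct successively finer finite partitions $\mathcal F_0,\dots,\mathcal F_\ell$ of $O(n)^2$ into rectangles, starting from the trivial partition.

On a cell of $\mathcal F_t$, split the set of the next speaker according to the next bit of the protocol. Then apply Lemma 2.4 to that speaker's current set, repeatedly, as long as the set is not clean. Call these applications *extra splits*. As soon as a path has undergone $\ell$ extra splits in total, it is *stopped* and is never refined again. The resulting cells form $\mathcal F_{t+1}$.

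On every unstopped cell of $\mathcal F_t$, both sets are clean. Put

$$X_t=\mathbb E[U\mid\mathcal F_t],\qquad Y_t=\mathbb E[V\mid\mathcal F_t],\qquad\Delta_t=X_{t+1}-X_t,\qquad\Gamma_t=Y_{t+1}-Y_t .$$

Both $(X_t)$ and $(Y_t)$ are martingales of contractions starting at zero. On each cell of $\mathcal F_t$, only the speaker's martingale can move. Set

$$\Theta=\|X_\ell\|_2^2+\|Y_\ell\|_2^2,\qquad k=54\ell/n .$$

*Step 2: the size of the means.* Each path has at most $2\ell$ splits of either kind. At each split, the square roots of the conditional probabilities sum to at most $4$. Let $e^{-\lambda}$ be the probability of the final cell that contains $(U,V)$. Then

$$\mathbb Ee^{\lambda/2}=\sum_{\text{final cells}}\sqrt{\mathbb P(\text{cell})}\le16^\ell\le e^{3\ell}.$$

Thus $\mathbb P(\lambda>6\ell+s)\le e^{-s/2}$ for $s\ge0$, and $(\mathbb E\lambda^2)^{1/2}\le6\ell+\sqrt8\le9\ell$. Lemma 2.2, applied to both sides of the final cell, gives $\Theta\le6\lambda/n$. Hence

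$$\mathbb E\Theta^2\le k^2,\qquad\sum_t\mathbb E\big(\|\Delta_t\|_2^2+\|\Gamma_t\|_2^2\big)=\mathbb E\Theta\le k. \tag{3.3}$$

The means also form martingales along the individual splits. By orthogonality of the increments and Lemma 2.4, $\mathbb E\Theta$ is at least $3\eta/4$ times the expected number of extra splits. Therefore

$$\mathbb P(\text{stopped})\le\frac{4k}{3\eta\ell}=0.24 .$$

So with probability at least $1/4$, the final cell lies in the rectangle of a certified leaf. On such a cell, independence gives $Y_\ell X_\ell=\mathbb E[VU\mid\mathcal F_\ell]$, and hence $|Y_\ell X_\ell u-u|\le9/m$. Lemma 2.5 yields

$$2\,\mathbb E\Phi(X_\ell,Y_\ell)+1+4k\ge\frac m{400}. \tag{3.4}$$

*Step 3: the increments of one agent have little overlap with the mean of the other.* We claim that

$$\omega:=\sum_t\mathbb E\big(\|Y_t\Delta_tY_t\|_2^2+\|X_t\Gamma_tX_t\|_2^2\big)\le13\eta k^2 . \tag{3.5}$$

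Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and put

$$\Psi_t=\mathbb E_t\|Y_t(U-X_t)Y_t\|_2^2 .$$

Then $\Psi_0=0$ and $\Psi_\ell\ge0$. On a cell where the first agent speaks, orthogonality gives

$$\mathbb E_t\Psi_{t+1}-\Psi_t=-\mathbb E_t\|Y_t\Delta_tY_t\|_2^2. \tag{3.6}$$

Now take an unstopped cell where the second agent speaks. Drop the index $t$ from the matrices, and put $\tilde U=U-X$, $y=\|Y\|_2$ and $g=\|\Gamma\|_2$. On this cell, $\Gamma$ has mean zero and is independent of $\tilde U$. Expand

$$(Y+\Gamma)\tilde U(Y+\Gamma)=Y\tilde UY+(\Gamma\tilde UY+Y\tilde U\Gamma)+\Gamma\tilde U\Gamma .$$

The first agent's set is clean. For fixed $\Gamma$, (2.1) bounds the $L^2$ norms of the three terms by $\sqrt\eta\,y^2$, $2\sqrt\eta\,yg$ and $\sqrt\eta\,g^2$. The inner product of the first two terms has mean zero. Therefore

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\eta\,\mathbb E_t\big[2y^2g^2+(2yg+g^2)^2\big]\le\eta\,\mathbb E_t\big[10y^2g^2+2g^4\big].$$

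Let $s=2\langle Y,\Gamma\rangle+g^2$. Then $g^4\le2s^2+8y^2g^2$, and

$$\mathbb E_t\|Y+\Gamma\|_2^4-y^4=\mathbb E_t\big[2y^2g^2+s^2\big].$$

It follows that

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le13\eta\big(\mathbb E_t\|Y_{t+1}\|_2^4-\|Y_t\|_2^4\big). \tag{3.7}$$

Nothing changes on stopped cells. Summing (3.6) and (3.7) gives

$$\sum_t\mathbb E\|Y_t\Delta_tY_t\|_2^2\le13\eta\,\mathbb E\|Y_\ell\|_2^4.$$

Adding the symmetric estimate and using (3.3) proves (3.5).

*Step 4: the drift of the potential.* Apply Lemma 2.6 on every cell at every time, exchanging the roles of $X$ and $Y$ when the second agent speaks. The Cauchy–Schwarz inequality and (3.3) give

$$\mathbb E\Phi(X_\ell,Y_\ell)\le4m^2\sqrt{\omega k}+2m^3\omega .$$

If $k\ge m$, the lemma holds. Otherwise, (3.5) and $n\ge m^5$ give $\omega\le3900k^2/m^5$, so

$$\mathbb E\Phi(X_\ell,Y_\ell)\le250\,k\sqrt{k/m}+7800\,k^2/m^2\le260k .$$

By (3.4), $524k\ge m/400-1\ge m/800$. Hence $\ell=kn/54\ge10^{-8}nm$. □

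Next we show that a protocol for two affine subspaces produces certified leaves.

**Lemma 3.3.** *There is an absolute constant $m_0\ge800$ with the following property. Let $m\ge m_0$ and $n\ge m^5$. Suppose that a randomized protocol is given affine subspaces $A,B\subset\mathbb R^{4n}$ with a common point in the unit ball, and finds $z\in A$ and $z'\in B$ with $|z-z'|\le1/(100m)$, with probability at least $2/3$ for every such pair. Then its cost is at least $10^{-9}nm$.*

*Proof.* Fix a unit vector $e\in\mathbb R^n$ and put $b=e/(2\sqrt m)$. In the variables $(x_1,x_2,y_1,y_2)\in(\mathbb R^n)^4$, define

$$A_U=\{y_1=Ux_1,\ \ y_2=Ux_2\},\qquad B_V=\{x_1-\rho Vy_1=b,\ \ Vy_2-\rho x_2=\rho b\}.$$

With $W=VU$, their common point is given by

$$x_1^*=\sum_{j\ge0}\rho^jW^jb,\qquad x_2^*=\sum_{j\ge1}\rho^jW^{-j}b,\qquad y_i^*=Ux_i^* .$$

Both $|x_1^*|^2+|x_2^*|^2$ and $|x_1^*+x_2^*|^2$ differ from

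$$\frac1{4m}\sum_{j\in\mathbb Z}\rho^{2|j|}=\frac{1+\rho^2}{4(1+\rho)}\in\Big[\frac15,\frac14\Big]$$

by at most

$$\Xi(W)=\frac1{4m}\sum_{i,j\in\mathbb Z,\ i\ne j}\rho^{|i|+|j|}\,\big|\langle e,W^{i-j}e\rangle\big| .$$

We have $\sum_{j\in\mathbb Z}\rho^{|j|}\le2m$ and $\sum_{j\in\mathbb Z}\rho^{|j|}\sqrt{|j|}\le2m^{3/2}$. For Haar $W$, Lemma 2.3 therefore gives $\mathbb E\,\Xi(W)\le2m^{3/2}/\sqrt n\le2/m$.

Call $(U,V)$ *good* if $\Xi(VU)\le1/25$. For a good pair the common point lies in the unit ball, $|x_i^*|\le0.54$, and $|x_1^*+x_2^*|\ge0.4$.

Let the pair be good, and let $(x_1,x_2,y_1,y_2)\in A_U$ be within $1/(100m)$ of $B_V$. The residuals

$$r_1=(I-\rho W)x_1-b,\qquad r_2=(W-\rho I)x_2-\rho b$$

have norm at most $1/(50m)$. The inverses of $I-\rho W$ and $W-\rho I$ have norm at most $m$, so $|x_i-x_i^*|\le0.02$. Thus $p=x_1+x_2$ satisfies $|p|\ge0.36$ and

$$|p-Wp|=\Big|r_1-r_2-\frac1m(Wx_1-x_2-b)\Big|\le\frac{1.2}m .$$

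So the first agent can compute a unit vector $w=p/|p|$ with $|Ww-w|\le4/m$.

Now give the agents independent Haar matrices $U,V$. To avoid any measurability assumption on the protocol, they replace them by $\hat U,\hat V\in O(n)$, using a Borel map with finite range. As $\Xi$ is continuous, this map can be chosen so that it moves each matrix by at most $1/(2m)$ and $\mathbb E\,\Xi(\hat V\hat U)\le3/m$. Then $(\hat U,\hat V)$ is good with probability at least $1-75/m\ge3/4$.

The agents run the given protocol on $A_{\hat U}$ and $B_{\hat V}$. For some fixed choice of its random coins, with probability at least $1/2$ the first agent obtains a unit vector $w$ with $|VUw-w|\le5/m$. (It takes $w=e$ if $p=0$.)

Fix a $(1/m)$-net of the unit sphere with at most $(3m)^n$ points. The first agent sends net points $u$ and $v$ nearest to $w$ and $Uw$. Then always $|Uu-v|\le2/m$. The second agent replies with one bit, saying whether $|Vv-u|\le7/m$. The reply is positive with probability at least $1/2$, and every leaf with a positive reply is certified. By Lemma 3.2,

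$$\text{cost}+2\lceil n\log_2(3m)\rceil+1\ge10^{-8}nm .$$

The claim follows when $m_0$ is large enough. □

**Theorem 3.2.** *There are absolute constants $c>0$, $\varepsilon_0\in(0,1)$ and $d_0$ such that, for all real Banach spaces $E_1,E_2,E$ and all bounded linear operators $S,K$,*

$$\operatorname{cc}(\varepsilon)\ge c\,d\min\Big\{\frac{\tau_d}\varepsilon,\ d^{1/5}\Big\}\qquad\text{whenever } d\ge d_0\ \text{ and }\ 0<\varepsilon\le\varepsilon_0\tau_d .$$

*The bound holds even if $C$ and $D$ are restricted to finite-dimensional affine subspaces.*

*Proof.* Choose a $d$-dimensional subspace $Z_0\subset Z$ on which $\|Lz\|\ge\frac12\tau_d\|z\|$. Put $n=\lfloor d/8\rfloor$. By Lemma 2.1, followed by an orthogonal projection, there are a subspace $G\subset Z_0$ and a linear surjection $q:G\to\mathbb R^{4n}$ with two properties: $|qz|\le K_0\|z\|$, and every $v\in\mathbb R^{4n}$ has a preimage of norm at most $|v|$.

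Let $A,B\subset\mathbb R^{4n}$ be affine subspaces with a common point in the unit ball. Let $C$ be the set of first components of $q^{-1}(A)$, and let $D$ be the set of second components of $q^{-1}(B)$. Then $(C,D)$ is admissible.

Given outputs $x\in C$ and $y\in D$, the agents choose corresponding points $z\in q^{-1}(A)$ and $z'\in q^{-1}(B)$. Since $Sx-Ky=L(z-z')$, success implies

$$|qz-qz'|\le2K_0\varepsilon/\tau_d .$$

Apply Lemma 3.3 with

$$m=\Big\lfloor\min\Big\{\frac{\tau_d}{200K_0\varepsilon},\ n^{1/5}\Big\}\Big\rfloor .$$

This integer is at least $m_0$ when $\varepsilon_0$ is small enough and $d_0$ is large enough. □

Taking $S=K=I$ in Theorems 3.1 and 3.2 gives the following answer to Question 1.

**Theorem 3.3.** *There are absolute constants $c_1,\varepsilon_1>0$ such that the following holds. Let $E_1=E_2=E$ be a $d$-dimensional normed space, let $S=K=I$, and let $d^{-1/5}\le\varepsilon\le\varepsilon_1$. Then $\operatorname{cc}(\varepsilon)\ge c_1d/\varepsilon$. If $E$ is Euclidean, then also $\operatorname{cc}(\varepsilon)\le900\,d/\varepsilon$.*

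## 4. APPLICATION

### 4.1. Split Equality of Generalized Mixed Equilibrium and Fixed Point Problems

In the problem of [22], agent $j$ holds finitely many generalized mixed equilibrium problems and multi-valued mappings. Let $\Omega_j$ be their common set of solutions and fixed points.

In Hilbert spaces with $L$ compact, Theorem 3.1 applies whenever $\Omega_1,\Omega_2$ are closed, convex and form an admissible pair. Its cost does not depend on the number of constraints. The lower bound needs no geometric assumption, and it also covers methods whose iterates are only approximately feasible.

**Corollary 4.1.** *Let $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0\tau_d$. Suppose that a protocol for this problem produces $x\in E_1$ and $y\in E_2$ with*

$$\|S\|\operatorname{dist}(x,\Omega_1)+\|K\|\operatorname{dist}(y,\Omega_2)+\|Sx-Ky\|\le\varepsilon,$$

*with probability at least $2/3$ whenever $(\Omega_1,\Omega_2)$ is admissible. Then its cost is at least $c\,d\min\{\tau_d/\varepsilon,d^{1/5}\}$.*

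*Proof.* Let $C,D$ be finite-dimensional affine subspaces. Take zero bifunctions and zero monotone operators on the whole spaces, identity mappings for the fixed point constraints, and the convex terms $\varphi_1=\operatorname{dist}(\cdot,C)$ and $\varphi_2=\operatorname{dist}(\cdot,D)$. Then $\Omega_1=C$ and $\Omega_2=D$. Each agent replaces its output by a nearest point of its set. The residual is then at most $\varepsilon$, and Theorem 3.2 applies. □

In the setting of Theorem 3.3, suppose that a method exchanges a bounded number of vectors per iteration, with $\beta$ bits per coordinate. It then needs at least a constant times $1/(\beta\varepsilon)$ iterations, whatever inertial terms and Bregman functions it uses.

### 4.2. Two-Party Convex Minimization

**Corollary 4.2.** *There are absolute constants $c_2,\delta_0,d_1>0$ such that the following holds for $d\ge d_1$ and $0<\delta\le\delta_0$. Let the agents hold convex quadratics $f_1,f_2$ on Euclidean $\mathbb R^d$ with $1$-Lipschitz gradients. Suppose that, for all such inputs and with probability at least $2/3$, a protocol lets the first agent find a point of the unit ball that minimizes $f_1+f_2$ over the ball within $\delta$. Then its cost is at least*

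$$c_2\,d\min\{\delta^{-1/2},\,d^{1/5}\}.$$

*Proof.* Let $C,D\subset\mathbb R^d$ be affine subspaces with a common point in the unit ball. Take $f_1=\frac12\operatorname{dist}(\cdot,C)^2$ and $f_2=\frac12\operatorname{dist}(\cdot,D)^2$. A successful output $z$ satisfies $\operatorname{dist}(z,C)+\operatorname{dist}(z,D)\le2\sqrt\delta$.

Put $\varepsilon=\max\{\sqrt\delta,d^{-1/5}\}$. The first agent sends $z$ to precision $\varepsilon$, using at most $d\log_2(3/\varepsilon)+1$ bits. Both agents project the transmitted point onto their sets, and the two projections are within $4\varepsilon$ of each other. By Theorem 3.2, the total cost is at least $cd/(4\sqrt2\,\varepsilon)$. For small $\varepsilon$, the extra message accounts for less than half of this. □

At $\delta=d^{-2/5}$ the bound is $c_2d^{6/5}$, although a minimizer can be described to this accuracy with $O(d\log d)$ bits.

After division by a multiple of $d$, the same functions are normalized and Lipschitz on the cube $[-1,1]^d$. A point of the cube can be sent to the required precision with $O(d\log d)$ bits, so the same reduction applies there. Thus the lower bound in Theorem 1.1 is not sharp at inverse-polynomial accuracy.

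## 5. EXAMPLES

In this section the spaces are Hilbert spaces and $\varepsilon\to0$. Implied constants may depend on the operators.

**Example 5.1.** Suppose that $\tau_i\asymp i^{-s}$ with $s>0$. Describing one point of $\mathcal E$ to accuracy $\varepsilon$ takes a number of bits of order $\varepsilon^{-1/s}$, which is the metric entropy of $\mathcal E$ (see [7]). Our results give

$$\begin{aligned}
&\operatorname{cc}(\varepsilon)\asymp\varepsilon^{-1/s}&&\text{if } s<1,\\
\varepsilon^{-1}\lesssim{}&\operatorname{cc}(\varepsilon)\lesssim\varepsilon^{-1}\log(1/\varepsilon)&&\text{if } s=1,\\
\varepsilon^{-6/(5s+1)}\lesssim{}&\operatorname{cc}(\varepsilon)\lesssim\varepsilon^{-1}&&\text{if } s>1.
\end{aligned}$$

The upper bounds follow by summing in (1.3). For the lower bounds, use (1.2) with $d$ a small multiple of $\varepsilon^{-1/s}$ if $s\le1$, and with $d\asymp\varepsilon^{-5/(5s+1)}$ if $s>1$.

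Since $6/(5s+1)>1/s$ exactly when $s>1$, there is a threshold at $s=1$. Below it, solving (1.1) costs only a constant times as much as transmitting one vector. Above it, solving costs more by a power of $1/\varepsilon$.

**Example 5.2.** Let $K=I$. Let $S$ be the Rad  on transform from $L^2$ of the unit disc to $L^2$ of $S^1\times[-1,1]$ with weight $(1-t^2)^{-1/2}$. The singular values of $S$ are proportional to $(j+1)^{-1/2}$, with multiplicity $j+1$, for $j\ge0$ (see [17]). List them as $\sigma_1\ge\sigma_2\ge\cdots$. Then $\tau_i=\sigma_i(1+\sigma_i^2)^{-1/2}\asymp i^{-1/4}$. For this split feasibility problem of tomography, Example 5.1 gives $\operatorname{cc}(\varepsilon)\asymp\varepsilon^{-4}$.

## 6. CONCLUSIONS

We proved a lower bound on the number of bits needed for the split equality problem, valid in all Banach spaces and for all randomized interactive protocols. We also gave a method for compact couplings in Hilbert spaces. The two bounds agree up to constants for the identity on Euclidean $\mathbb R^d$ when $\varepsilon$ is small and $d\ge\varepsilon^{-5}$. They also agree for singular values of order $i^{-s}$ with $0<s<1$.

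The results count communication only, and say nothing about the work of the local projections. We have not proved a matching upper bound for general norms. The exponent $1/5$ comes from Step 4 of Lemma 3.2, and we do not claim that it is optimal. In particular, we leave open whether about $d^2$ bits are needed at inverse-polynomial accuracy, which would match the upper bound in Theorem 1.1 up to logarithms.
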